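# Data-Driven Nonlinear Regulation: An Elementary Stability Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the stability theorem for the Gaussian process (GP) regulator of Harry, Guay, Wang and Braatz. The plants have relative degree one and input-to-state stable zero dynamics. The original statement omits this minimum-phase condition, although its proof uses it, and we show that the statement is false without it. Because the GP prediction is saturated, it acts as a bounded input. Two scalar differential inequalities then halve the radius of a box containing the plant state, repeatedly. For one suitable gain function and every gain $k_p>0$, all solutions are bounded and the regulation error is eventually at most $1/k_p$. The full error state approaches a ball whose radius tends to zero as $k_p\to\infty$. Under the local growth condition of the original proof and for large $k_p$, the same argument bounds this radius by a constant times the asymptotic prediction error divided by $k_p$.

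**Index Terms.** Output regulation, data-driven control, Gaussian processes, input-to-state stability, internal model.

## I. INTRODUCTION

Output regulation asks a controller to track references and reject disturbances produced by an exosystem. For linear plants, the internal model principle settles the problem [2]. For nonlinear plants, the required feedforward input is characterized by the regulator equations [3]. It can be recovered from the state of a stable linear filter through a static nonlinear map [4], but this map is rarely available in closed form.

Data-driven regulators estimate the map online. Bin, Bernard and Marconi [5] use a discrete-time identifier and relate the asymptotic error to its prediction error. Gentilini, Bin and Marconi [6] use GP regression. Harry, Guay, Wang and Braatz [1] combine a saturated GP prediction with nonlinear high-gain feedback, and their Theorem 1 asserts boundedness and practical regulation for the resulting hybrid system. Their proof builds a composite Lyapunov function from a change of supply rate [7], two factorization lemmas and a Lyapunov equation. It then applies a probabilistic regression bound [8] and studies the posterior variance across jumps. The more recent nonadaptive design in [9] also relies on changing supply rates.

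Two other lines of work are close to this article. The first treats a bounded learned or auxiliary input as a disturbance for a high-gain loop. This is done for funnel control in [10], [11], and for systems with linear zero dynamics in [12]. The second is gain assignment combined with the small-gain theorem [13], [14], surveyed in [15]. Together, these ideas offer another route to the theorem, with the main work done by the small-gain theorem. We borrow the disturbance viewpoint, the idea of dominating the coupling by feedback, and the sublevel sets of the max-type Lyapunov function of [14].

Our contribution is a direct argument that invokes none of these results. We prove one lemma, which says that a solution in a box of radius $2r$ stays there and enters the box of radius $r$. Iterating it proves the theorem. Comparing two fixed radii removes the need for a smooth intermediate gain, for nonsmooth differentiation and for $\mathcal{KL}$ estimates. The filter and the jumps play no part in the lemma, and no probabilistic estimate is needed. Under a local growth condition and for large gain, the same lemma gives a bound proportional to the prediction error.

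One correction to [1] is unavoidable. Its appendix deduces an input-to-state stability (ISS) inequality for the zero dynamics from solvability of the regulator equation. This deduction is invalid, and Section V-A gives a counterexample to the theorem as printed. We therefore list that inequality as an assumption, as [9, Assumption 2.5] does.

Section II formulates the problem and Section III collects preliminaries. Section IV presents the regulator and the main results. Examples and conclusions follow in Sections V and VI.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, and $|\cdot|_{\mathcal A}$ is the distance to a set $\mathcal A$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$. For a fixed level $S>0$, $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-S,S]$.

## II. PROBLEM FORMULATION

The plant, exosystem and regulated error are
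$$
\begin{aligned}
\dot z&=f(z,y,v), & \dot y&=q(z,y,v)+b(v)u,\\
\dot w&=s(v), & e&=y-h(v),
\end{aligned}\tag{1}
$$
where $z\in\mathbb R^{n_z}$, $y,u\in\mathbb R$, and $v=(w,\sigma)$ with $\sigma$ a constant uncertain parameter. The functions $f,q,s,h$ are smooth, and $v$ evolves in a known compact invariant set $\mathbb V=\mathbb W\times\Sigma$.

**Problem 1.** Given $\varepsilon>0$, find an error feedback controller under which, for all $v(0)\in\mathbb V$ and all initial plant and controller states, the solution exists for all $t\ge0$, is bounded, and satisfies $\limsup_{t\to\infty}|e(t)|\le\varepsilon$.

**Assumption 1.** The function $b$ is $C^1$ and $b\ge b^\star>0$.

Differentiability is implicit in [1], whose closed-loop equations contain the derivative of $b^{-1}$.

**Assumption 2.** There is a smooth $\mathbf z^\star(v)$ with $\frac{\partial\mathbf z^\star}{\partial w}s=f(\mathbf z^\star,h,v)$ on $\mathbb V$.

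The ideal feedforward input is then
$$\mathbf u^\star=b^{-1}\Big(\frac{\partial h}{\partial w}s-q(\mathbf z^\star,h,v)\Big).$$
Put $\bar z=z-\mathbf z^\star$ and
$$
\begin{aligned}
\bar f(\bar z,e,v)&=f(\bar z+\mathbf z^\star,e+h,v)-f(\mathbf z^\star,h,v),\\
\bar q(\bar z,e,v)&=q(\bar z+\mathbf z^\star,e+h,v)-q(\mathbf z^\star,h,v).
\end{aligned}
$$
The next assumption is the inequality from which the appendix of [1] starts.

**Assumption 3** (Minimum phase). There are a $C^1$ function $V$ and $\underline\alpha,\overline\alpha,\alpha,\gamma\in\mathcal K_\infty$ such that, for all $\bar z$, $e$ and $v\in\mathbb V$,
$$
\underline\alpha(\|\bar z\|)\le V(\bar z)\le\overline\alpha(\|\bar z\|),\qquad
\langle\nabla V,\bar f\rangle\le-\alpha(\|\bar z\|)+\gamma(|e|).\tag{2}
$$

## III. PRELIMINARIES

### A. Hybrid Dynamical Systems

Solutions are understood as in [16] and are indexed by time $t$ and jump count $j$. A solution is *complete* if its domain is unbounded. Here jumps occur every $T>0$ time units, so $t+j\to\infty$ is equivalent to $t\to\infty$. Variables that do not jump are written as functions of $t$. We need one fact from calculus.

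**Lemma 1.** Let $\xi$ be locally absolutely continuous on an interval starting at $t_0$, and let $a\in\mathbb R$, $c>0$. If $\dot\xi\le-c$ at almost every time at which $\xi>a$, then
$$\xi(t)\le\max\{a,\ \xi(t_0)-c(t-t_0)\}.$$

The proof is in Section VII-A.

### B. Internal Model and Augmented System

The internal model is $\dot\eta=M\eta+Nu$, with $M$ Hurwitz. As in [1], [4], its ideal steady state $\eta^\star$ is a bounded solution of $\dot\eta^\star=M\eta^\star+N\mathbf u^\star$, and $\varpi$ denotes the unknown map with $\mathbf u^\star=\varpi(\eta^\star)$. With $\bar\eta=\eta-\eta^\star-b^{-1}Ne$, differentiation gives
$$
\dot{\bar z}=\bar f,\qquad
\dot{\bar\eta}=M\bar\eta+\bar p,\qquad
\dot e=\bar q+b\,(u-\mathbf u^\star),\tag{3}
$$
where
$$\bar p=b^{-1}(MNe-N\bar q)-\frac{\mathrm d b^{-1}}{\mathrm dt}Ne.$$
Since $\mathbb V$ is compact, there is a constant $c_p$ with $\|\bar p\|\le c_p(|e|+|\bar q|/b)$. We write $c_M=\int_0^\infty\|\exp(Mt)\|\,\mathrm dt$ and $x=(\bar z,\bar\eta,e)$.

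### C. Gaussian Process Regression Identifier

**Assumption 4.** The covariance kernel $K$ is fixed and Lipschitz with constant $L_K$, and the noise variance $\sigma_n^2$ is fixed and positive.

Given $l\le P$ samples $(\eta_i,u_i)$ with Gram matrix $\mathbf K$, the posterior mean is [17]
$$
\mu(\eta)=\sum_{i=1}^l a_iK(\eta_i,\eta),\qquad a=(\mathbf K+\sigma_n^2I)^{-1}(u_1,\dots,u_l)^\top,
$$
with $\mu=0$ if there are no samples. Since $\mathbf K$ is positive semidefinite,
$$
\sum_i|a_i|\le\sqrt l\,\|a\|\le P\sigma_n^{-2}\max_i|u_i|.\tag{4}
$$
We do not use Assumptions 3 and 4 of [1], which require $\varpi$ to be a GP sample and to have finite norm in the reproducing kernel Hilbert space.

## IV. GAUSSIAN PROCESS-BASED NONLINEAR REGULATOR

The regulator of [1] has a clock $\tau\in[0,T]$ and a stored prediction $\hat u$. During flows, $\dot\tau=1$, $\dot{\hat u}=0$, and
$$
u=-k_p\rho(e)e+\operatorname{sat}(\mu_j(\eta)).\tag{5}
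$$
When $\tau=T$, the clock is reset. At least one pair $(\eta,u)$ from the last flow interval is added to the data, and the $P$ most recent pairs are kept. These define the next posterior mean $\mu_{j+1}$, and $\hat u^+=\mu_{j+1}(\eta)$. The state $x$ does not jump.

Equations (3) and (5) with these updates form the hybrid system (21) of [1], which we call $\mathcal H$. Its state is $(\tau,\bar z,\bar\eta,e,\hat u)$, together with the data window. The range $\Theta$ of $\hat u$ is unspecified in [1]. We take $\Theta=\mathbb R$, since a smaller set can only stop solutions early.

The learner enters the error equation through a single bounded signal:
$$
\dot e=\bar q+b\,\big(d-k_p\rho(e)e\big),\qquad d=\operatorname{sat}(\mu_j(\eta))-\mathbf u^\star,\tag{6}
$$
where $|d|\le\bar d:=S+\max_{\mathbb V}|\mathbf u^\star|$.

For $r>0$, define
$$
\begin{aligned}
\lambda(r)&=\overline\alpha\big(\alpha^{-1}(2\gamma(3r))\big),\\
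B_r&=\{(\bar z,e):\ V(\bar z)\le\lambda(r),\ |e|\le r\},\\
G(r)&=\max\{|\bar q|/b:\ (\bar z,e)\in B_{3r},\ v\in\mathbb V\},
\end{aligned}
$$
and set $G(0)=0$. Because $\lambda\in\mathcal K_\infty$, the boxes $B_r$ are compact, exhaust the space, and shrink to the origin as $r\to0$. Each lies in the interior of every larger one. The function $G$ is nondecreasing, and $G(r)\to0$ as $r\to0$ because $\bar q(0,0,v)=0$.

Choose any smooth $\rho$ such that
$$
\rho(e)\ge1+\bar d+G(|e|).\tag{7}
$$
For example, convolve $1+\bar d+G(|\cdot|+1)$ with a smooth probability density supported in $[-1,1]$.

**Lemma 2** (Halving). Let Assumptions 1–3 and (7) hold, and let $k_p,r>0$. Suppose that along a solution $|d|\le\delta$ from time $t_0$ on, and that
$$
m:=k_pr\big(1+\bar d+G(r)\big)-G(r)-\delta>0.\tag{8}
$$
If $(\bar z,e)\in B_{2r}$ at time $t_0$, then $(\bar z,e)$ stays in $B_{2r}$ as long as the solution exists. If the solution is complete, then $(\bar z,e)\in B_r$ for all large $t$.

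*Proof:* Consider times at which $(\bar z,e)\in B_{3r}$. If $V>\lambda(r)$, then $\alpha(\|\bar z\|)>2\gamma(3r)$, so (2) gives
$$\dot V\le-\gamma(3r).$$
If $|e|>r$, then (6) and (7) give
$$\frac{\mathrm d|e|}{\mathrm dt}\le b\,\big(G(r)+\delta-k_p\rho(e)|e|\big)\le-b^\star m.$$
By Lemma 1, as long as the pair has not left $B_{3r}$,
$$
\begin{aligned}
V(\bar z(t))&\le\max\{\lambda(r),\ \lambda(2r)-\gamma(3r)(t-t_0)\},\\
|e(t)|&\le\max\{r,\ 2r-b^\star m(t-t_0)\}.
\end{aligned}
$$
These bounds keep the pair in $B_{2r}$, so it never reaches the boundary of $B_{3r}$. They therefore hold throughout, and both claims follow. $\square$

The main result is stated in terms of
$$
\varepsilon(r)=r+\underline\alpha^{-1}(\lambda(r))+c_Mc_p\big(r+G(r)\big),
$$
which tends to zero as $r\to0$.

**Theorem 1.** Let Assumptions 1–4 hold and let $\rho$ satisfy (7). For every $k_p>0$, every maximal solution of $\mathcal H$ is complete and bounded. It satisfies $|e(t)|\le1/k_p$ for all large $t$, and
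$$
\limsup_{t\to\infty}\|x(t)\|\le\varepsilon(1/k_p).
$$
In particular, the regulator solves Problem 1 when $k_p\ge1/\varepsilon$.

*Proof:* With $\delta=\bar d$, every $r\ge1/k_p$ satisfies (8), with $m\ge1$. Choose $n\ge1$ such that $(\bar z,e)$ starts in $B_{2^n/k_p}$. By Lemma 2, it stays there.

Hence $u$ is bounded by (5). Then $\eta$ is bounded because $M$ is Hurwitz, and so is $\bar\eta$. The data are therefore bounded, and (4) bounds $\hat u$. The flow equations are locally Lipschitz and finite escape is excluded, so the solution is complete.

After $n$ applications of Lemma 2, the pair $(\bar z,e)$ remains in $B_r$ with $r=1/k_p$. In this box,
$$|e|\le r,\qquad\|\bar z\|\le\underline\alpha^{-1}(\lambda(r)),\qquad\|\bar p\|\le c_p(r+G(r)).$$
Variation of constants in (3) gives $\limsup\|\bar\eta\|\le c_Mc_p(r+G(r))$. Adding the three bounds gives $\limsup\|x\|\le\varepsilon(r)$. $\square$

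**Remark 1.** Theorem 1 of [1] measures the distance to
$$\mathcal A=\{0,T\}\times\mathbb R^{n_z}\times\mathbb R^{n_\eta}\times\mathbb E\times\Theta,$$
where $\mathbb E$ is an unspecified set of errors. The first factor must be read as $[0,T]$, since the clock passes through $T/2$ in every period. For any $\mathbb E$ containing $0$, a solution $\phi$ then satisfies $|\phi|_{\mathcal A}\le|e|$. Theorem 1 thus gives the conclusion of [1] with $\varepsilon_\mu=1/k_p$, from every initial condition. It also makes $\bar z$ and $\bar\eta$ small.

**Remark 2.** The bounds on $(\bar z,e)$ use nothing about the learner except $|\operatorname{sat}|\le S$. They remain valid, as long as the solution exists, if the hyperparameters are re-estimated or the training data are changed. They also remain valid if the filter is driven by $\hat u$, as in equation (18a) of [1], instead of by $u$, as in its equations (7) and (21).

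### A. Dependence on the Prediction Error

The radius obtained in the proof in [1] shrinks with the GP error. Lemma 2 also gives this refinement, under a local condition.

**Assumption 5.** On $[0,1]$, each of $\underline\alpha(r),\overline\alpha(r),\alpha(r),\gamma(r)$ lies between two positive multiples of $r^2$.

This is a normalized form of the local condition used for the change of supply rate in [1]; see Section VII-B. Define the asymptotic prediction error of a solution by
$$
E=\limsup_{t+j\to\infty}\big|\operatorname{sat}(\mu_j(\eta^\star(t)))-\varpi(\eta^\star(t))\big|.
$$

**Theorem 2.** Let Assumptions 1–5 hold and let $\rho$ satisfy (7). There are constants $c,k^\star>0$ such that, for every $k_p\ge k^\star$, every maximal solution of $\mathcal H$ satisfies
$$
\limsup_{t\to\infty}\|x(t)\|\le cE/k_p.
$$
In particular, $x(t)\to0$ if $E=0$.

*Proof:* Assumption 5 gives $\underline\alpha^{-1}(\lambda(r))=O(r)$ as $r\to0$. Since $\bar q$ is smooth and $\bar q(0,0,v)=0$, there is $c_1\ge1$ with $G(r)\le c_1r$ and $\varepsilon(r)\le c_1r$ on $(0,1]$. Let $k_p\ge2c_1$, and put $\Delta=\limsup|d|$ and $X=\limsup\|x\|$. Both are finite by Theorem 1.

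Fix $\delta>\Delta$, so that $|d|\le\delta$ eventually, and set $r_0=\min\{1,2\delta\}/k_p$. Radii $r\ge1/k_p$ satisfy (8) with $\bar d$ in place of $\delta$. If $r_0\le r<1/k_p$, then $G(r)\le k_pr/2$ and $\delta\le k_pr/2$, so (8) holds as written. Repeated halving therefore brings $(\bar z,e)$ into $B_{r_0}$ for all large $t$. As in Theorem 1, $X\le\varepsilon(r_0)\le2c_1\delta/k_p$. Letting $\delta\downarrow\Delta$ gives
$$
X\le2c_1\Delta/k_p.\tag{9}
$$

By Theorem 1, eventually $k_p|e|\le1$, and hence $|u|\le U:=S+\max_{|e|\le1}\rho(e)$. After finitely many further jumps, all labels in the window obey this bound. By (4), $\mu_j$ is then Lipschitz with constant $L=L_KPU/\sigma_n^2$, which depends on neither $k_p$ nor the solution.

We also have $\|\eta-\eta^\star\|\le c_2\|x\|$ with $c_2=1+\|N\|/b^\star$. Since $\operatorname{sat}$ is 1-Lipschitz, it follows that
$$\Delta\le E+Lc_2X.$$
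Take $k^\star=\max\{2c_1,4c_1c_2L\}$. For $k_p\ge k^\star$, inequality (9) becomes $X\le2c_1E/k_p+X/2$. The claim follows with $c=4c_1$. $\square$

**Remark 3.** If $S\ge\max_{\mathbb V}|\mathbf u^\star|$, saturation cannot increase the prediction error. Suppose also that a regression bound $|\mu_j-\varpi|\le\epsilon$ holds on the range of $\eta^\star$ for all large $j$, for instance on an event of the kind that [1] takes from [8]. Theorem 2 then gives the radius $c\epsilon/k_p$. Unlike the constant $C_\mu$ in [1], this contains no state-dependent term. We do not claim that a sliding window attains a prescribed $\epsilon$, or that its error decreases at each jump. Neither theorem requires this.

## V. EXAMPLES

### A. Example 1: The Minimum-Phase Condition Cannot Be Dropped

Take $h=0$ and
$$\dot z=z,\qquad\dot y=z+u.$$
Then $b=1$, $\mathbf z^\star=0$, $\mathbf u^\star=0$ and $\eta^\star=0$, so Assumptions 1 and 2 of [1] hold. Its Assumptions 3–5 concern only $\varpi$ and the kernel. They hold, for example, for $K(\eta,\eta')=\sin(N^\top\eta)\sin(N^\top\eta')$, whose sample paths have finite kernel norm and vanish at $\eta^\star=0$.

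For $z(0)=1$, the state $z(t)=\exp(t)$ is unbounded. If $e$ were bounded, then $u$ would be bounded by (5), so $\dot e\to\infty$, a contradiction. Thus boundedness and practical regulation both fail for every $k_p$ and $\rho$.

Exponential stability of the unforced zero dynamics is not sufficient either. Take $\dot z=-z+z^2y$, $\dot y=u$, $h=0$ and $y(0)=1$. By (5), $y\ge1/2$ for a time $t_1>0$ that does not depend on $z(0)$. During this time, $\dot z\ge z^2/4$ whenever $z\ge4$. Hence $z$ escapes in finite time if $z(0)>\max\{4,4/t_1\}$.

### B. Example 2: An Explicit Gain

Consider the plant of the second example in [1], here with a harmonic exosystem:
$$
\dot z=-2z+y+2w_1,\quad\dot y=w_2^2+zy+u,\quad\dot w_1=w_2,\quad\dot w_2=-w_1.
$$
Let $e=y-w_1$, $\|w\|\le4$ and $S=50$. Then
$$\mathbf z^\star=(6w_1-3w_2)/5,\qquad\mathbf u^\star=w_2-w_2^2-\mathbf z^\star w_1,$$
so $|\mathbf z^\star|\le6$ and $\bar d\le94$. Moreover, $\bar f=-2\bar z+e$ and $\bar q=\bar ze+w_1\bar z+\mathbf z^\star e$.

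The function $V=\bar z^2$ satisfies $\dot V\le-3\bar z^2+e^2$, so Assumptions 3 and 5 hold, with $\lambda(r)=6r^2$. On $B_{3r}$ we have $|\bar z|\le8r$, and therefore
$$G(r)\le24r^2+50r\le49r^2+25.$$
Thus $\rho(e)=120(1+e^2)$ satisfies (7). For every $k>0$, the law
$$u=-k(1+e^2)e+\operatorname{sat}(\mu_j(\eta)),$$
which has the form simulated in [1], gives $|e(t)|\le120/k$ for all large $t$.

## VI. CONCLUSION

For plants of relative degree one with ISS zero dynamics, the stability theorem of the saturated GP regulator follows by iterating one halving estimate. Boundedness and practical regulation are consequences of feedback and saturation alone. Under a local quadratic growth condition and for large gain, the same estimate bounds the residual error in proportion to the prediction error. How small that prediction error becomes with closed-loop data is a separate question.

## VII. APPENDIX

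### A. The Proof of Lemma 1

Suppose $\xi(t)>a$. If $\xi\le a$ at some earlier time, let $t'$ be the last such time. Integrating over $[t',t]$ gives $\xi(t)\le\xi(t')\le a$, a contradiction. So $\xi>a$ on $[t_0,t]$, and integrating over this interval gives the bound. $\square$

### B. The Local Condition in Assumption 5

The change of supply rate in [1] is applied to a smooth $V$ with
$$\langle\nabla V,\bar f\rangle\le-\alpha(\|\bar z\|)+\gamma_0(e),\qquad\limsup_{r\downarrow0}\alpha^{-1}(r^2)/r<\infty.$$
As spelled out in [9, Assumption 2.5], $\alpha\in\mathcal K_\infty$ and $\gamma_0$ is smooth and positive definite. We check that the comparison functions can then be chosen to satisfy Assumption 5.

Since $\gamma_0(e)=O(e^2)$, we may take $\gamma(r)=r^2+\max_{|e|\le r}\gamma_0(e)$. The limit condition gives $\alpha(r)\ge a_0r^2$ on $[0,1]$ for some $a_0>0$, and we replace $\alpha$ by $\min\{\alpha(r),r^2\}$.

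On the unit ball, $\|\bar f(\bar z,0,v)\|\le L_f\|\bar z\|$ for some $L_f>0$. The dissipation inequality at $e=0$ therefore gives $\|\nabla V(\bar z)\|\ge(a_0/L_f)\|\bar z\|$ there. So the Hessian of $V$ at its minimum $\bar z=0$ is nonsingular, and hence positive definite. Consequently,
$$a_1\|\bar z\|^2\le V(\bar z)\le a_2\|\bar z\|^2\qquad(\|\bar z\|\le1),$$
where we may assume $0<a_1\le\underline\alpha(1)$ and $a_2\ge\overline\alpha(1)$. Replace $\underline\alpha$ by $a_1r^2$ on $[0,1]$ and by $a_1\underline\alpha(r)/\underline\alpha(1)$ for $r\ge1$. Treat $\overline\alpha$ in the same way with $a_2$. Then (2) and Assumption 5 both hold. $\square$
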